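\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\kb}{\kappa_\bullet}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Asymptotically Exact Message Rates for Heavy-traffic Load Balancing in Large Heterogeneous Systems with Multiple Dispatchers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many messages are needed to keep the mean backlog of a heavily loaded system of $N$ servers within $G$ jobs of that of a single pooled server. Arrivals and services are bounded and i.i.d.\ over time. The service laws are known and have comparable means and comparable variances $\nu_n^2$, and the arrival variance is at most of the order of the total service variance. For large $N$, the minimum message rate over all protocols is
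\[
(1+o(1))\;\kappa\,\Big(\sum_{n}\nu_n^{2/3}\Big)^{3}\;\E\big[(G+\mathcal E)^{-2}\big].
\]
Here $\mathcal E$ is the exponential heavy-traffic approximation of the pooled backlog, and $\kappa\in[4/9,8/9]$ is a universal constant defined by a Brownian stopping problem. The formula holds for any number of dispatchers and any message latency $d$, provided that $G$ is at least a system-dependent multiple of $\sqrt d$ and at most a fixed multiple of $\E\mathcal E$. If servers may transmit only when dispatchers ask them to, the same formula holds with $\kappa$ replaced by $\frac89\ln N$. In this regime, push-based updates therefore cost a factor of order $\ln N$ more than pull-based updates.
\end{abstract}

\section{Introduction}
A load balancer tries to make many servers behave like one fast server, and it pays for this with messages. In a large cluster the servers differ in speed, jobs enter through many dispatchers, and every report is old when it arrives.

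Zhou, Shroff and Wierman~\cite{ZSW} showed that none of this prevents optimal delay in heavy traffic. In their Local-Estimation-Driven (LED) framework, each dispatcher routes according to its own estimates of the queues. The estimates are refreshed either by \emph{push} updates, in which dispatchers sample servers, or by \emph{pull} updates, in which servers decide when to report. Under either strategy, any fixed positive update probability suffices as the capacity slack $\epsilon$ tends to zero.

Heavy-traffic optimality alone therefore cannot tell a designer how much to communicate or which strategy to prefer, and~\cite{ZSW} calls for a finer criterion. We study the following questions. \emph{What is the least message rate that achieves a given delay? How does it depend on the heterogeneity of the servers, on the number of dispatchers, and on the choice between push and pull?}

\textbf{Contributions.} We answer these questions up to a factor $1+o(1)$ for large systems with bounded arrivals and services and bounded heterogeneity. The number of servers is first taken large. The tolerated excess backlog $G$ is then taken large, but at most a constant times the pooled backlog.

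First, we find the optimal message rate over all protocols (Theorem~\ref{thm:all}). The converse allows unbounded memory, messages of unbounded length, and signalling by silence. Heterogeneity enters through $(\sum_n\nu_n^{2/3})^3$. The number of dispatchers and the latency do not enter the formula.

Second, we find the optimal rate over all push protocols (Theorem~\ref{thm:push}). Asymptotically it is between $\ln N$ and $2\ln N$ times the unrestricted optimum. Thus the two update strategies of~\cite{ZSW}, which have the same guarantee there, differ in cost by an unbounded factor.

Third, one design attains both bounds. A single dispatcher keeps pessimistic estimates of the servers' backlogs. The other dispatchers run weighted round robin and never send or receive a message.

\textbf{Related work.} LED generalizes the LSQ policies of~\cite{LSQ}. Sparse feedback in the many-server limit at fixed load is studied in~\cite{GTZ,BBL}. In heavy traffic, Luo and Zubeldia~\cite[Corollary~3.7]{LZ} prove steady-state optimality with $\omega(\sqrt\epsilon)$ messages per job. The closest work is by Mendelson and Kuang~\cite{MK}, whose servers report when the dispatcher's estimate has become too inaccurate. For exponential service they keep the error below $x$ with $O(x^{-2})$ messages per job, and they prove finite-horizon diffusion-scale optimality when errors are small on that scale. The results of~\cite{LZ,MK} are guarantees for particular single-dispatcher policies, and they do not identify the minimum message rate. Routing with delayed information was posed as a problem in~\cite{Lip} and studied in~\cite{AL,HYY}. As in~\cite{HYY}, we avoid oscillation by redirecting only a small fraction of the traffic.

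Several of our tools have precedents elsewhere. Event-triggered sampling of Brownian motion is well understood for squared error~\cite{AB,SPU,GK}, where it beats periodic sampling by a factor of three. Our problem leads to a \emph{one-sided} error, which is why the gain becomes logarithmic. The bound $\kappa\le 8/9$ comes from the cash-management band of Miller and Orr~\cite{MO}, in whose model the exponent $2/3$ also appears. The bound $\kappa\ge4/9$ uses rearrangement, as in~\cite{HMY}. Lemma~\ref{lem:low} combines the drift identity of~\cite{ES} with an approximate form of the decomposition property of queues with vacations~\cite{KW}. Review periods that grow with the backlog appear in~\cite{Mag}.

\section{System Model and Preliminaries}
\subsection{System model}
Time is slotted, $t=0,1,\dots$. There are $M$ dispatchers and $N$ servers, and the system starts empty.

\subsubsection{Arrivals and service}
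Dispatcher $m$ receives $A^m(t)$ jobs in slot $t$ and must route them at once. The vectors $(A^m(t))_m$ are i.i.d.\ over time, with arbitrary dependence across dispatchers. Dispatcher 1 has the largest arrival rate. The total $A_\Sigma(t)$ has mean $\lambda_\Sigma$ and variance $\sigma_\Sigma^2$.

Server $n$ offers $S_n(t)$ units of service. These nonnegative integers are i.i.d.\ over time, independent across servers and independent of the arrivals, with mean $\mu_n$ and variance $\nu_n^2>0$. A subscript $\Sigma$ denotes a total. We assume that $A_\Sigma(t),S_\Sigma(t)\le b$ for some $b$, and that $\epsilon=\mu_\Sigma-\lambda_\Sigma>0$.

\begin{definition}
For $\rho\ge1$, the system is \emph{$\rho$-regular} if
\[
\max_n\mu_n\le\rho\min_n\mu_n,\qquad \max_n\nu_n\le\rho\min_n\nu_n,\qquad \sigma_\Sigma^2\le\rho\sum_n\nu_n^2 .
\]
\end{definition}

\subsubsection{Queue dynamics}
If $A_n(t)$ jobs are routed to server $n$, then
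\[
Q_n(t+1)=Q_n(t)+A_n(t)-S_n(t)+U_n(t),
\]
where $U_n(t)=(S_n(t)-Q_n(t)-A_n(t))^+$ is the unused service. Let $W=\sum_nQ_n$. Put $\chi(t)=A_\Sigma(t)-S_\Sigma(t)$ and
\[
\xi_0(t)=\sum_{j<t}(A_\Sigma(j)-\mu_\Sigma),\qquad
\xi_n(t)=\sum_{j<t}(\mu_n-S_n(j)),\qquad
X(t)=\sum_{j<t}\chi(j)=\sum_{n=0}^N\xi_n(t).
\]
The resource-pooled queue is $W^*(t)=X(t)-\min_{u\le t}X(u)$, and $W^*\le W$. It converges in law and in mean value to its steady state $\overline W$.

\subsection{Protocols}
All nodes know the model parameters, have unlimited memory and share a random seed. A dispatcher observes its own arrivals. A server observes its own $S_n(t)$ and the jobs it receives, together with their dispatcher of origin. (A server that runs dry can draw $S_n(t)$ from its conditional law, so it need not observe unused service physically.)

All other information travels in \emph{messages}. A message goes from one node to one other node and has arbitrary content. If it is sent at the end of slot $t$, it is delivered at the start of slot $t+d$, where $d\ge1$. A \emph{protocol} is any causal rule for routing jobs and sending messages.

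\begin{definition}
A \emph{push protocol} is one in which the seed and the messages delivered to a server determine whether that server transmits in the current slot.
\end{definition}

This covers periodic, random and adaptive polling. A reply may contain the server's whole history, but the server cannot choose when to speak.

For a process $F$, write $\av F=\limsup_{T\to\infty}T^{-1}\sum_{t<T}\E F(t)$. The \emph{excess} of a protocol is $\av W-\E\overline W$. By Little's law it is proportional to the mean delay beyond that of the pooled queue. The \emph{message rate} is $\av R$, where $R(t)$ counts the messages sent in slot $t$. Let $r_{\rm all}(G)$ be the infimum of the message rate over all protocols with excess at most $G$. Let $r_{\rm push}(G)$ be the same infimum over push protocols.

\subsection{Three quantities}
Let $\zeta=\sigma_\Sigma^2+\sum_n\nu_n^2$ and $\theta=2\epsilon/\zeta$. Then $1/\theta$ is the usual heavy-traffic approximation of $\E\overline W$. Define
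\[
K=\Big(\sum_{n=1}^N\nu_n^{2/3}\Big)^3,\qquad
\psi(a)=\int_0^\infty\frac{\theta e^{-\theta u}}{(a+u)^2}\,du .
\]

The third quantity is a universal constant. Let $B$ be a standard Brownian motion. A \emph{cycle} is a deterministic Lipschitz function $f$ together with a bounded stopping time $\tau$ of $B$, such that $f+B\ge0$ on $[0,\tau]$ almost surely. Define
\begin{equation}\label{eq:kappa}
\kappa=\inf_{(f,\tau):\ \E\tau>0}\frac{I(f,\tau)^2}{(\E\tau)^3},\qquad
I(f,\tau)=\E\int_0^\tau (f(t)+B(t))\,dt .
\end{equation}
Think of $-f$ as a remote estimate that must stay below $B$, and of $\tau$ as the time of the next report. Then $\kappa$ is the least value of $(\text{mean error})^2\times(\text{report rate})$.

\begin{proposition}\label{prop:kappa}
$4/9\le\kappa\le8/9$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:kappa}.\end{proof}

\section{Main Results}
\subsection{The optimal message rates}

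\begin{theorem}\label{thm:all}
For all $\rho\ge1$ and $\gamma>0$ there is $N_0=N_0(\rho,\gamma)$ with the following property. Consider a $\rho$-regular system with $N\ge N_0$ servers and any number $M$ of dispatchers. There is $C_*$, depending only on $\rho,\gamma,N,M,b$ and the service laws, such that whenever
\begin{equation}\label{eq:range}
C_*\sqrt d\le G\le\rho/\theta ,
\end{equation}
we have
\[
(1-\gamma)\,\kappa K\psi(G)\le r_{\rm all}(G)\le(1+\gamma)\,\kappa K\psi(G).
\]
\end{theorem}

\begin{theorem}\label{thm:push}
With the same quantifiers, and under condition~\eqref{eq:range},
\[
(1-\gamma)\,\tfrac89(\ln N)\,K\psi(G)\le r_{\rm push}(G)\le(1+\gamma)\,\tfrac89(\ln N)\,K\psi(G).
\]
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:all} and~\ref{thm:push}]
See Sections~\ref{sec:lower} and~\ref{sec:upper}.
\end{proof}

Write $\kappa_{\rm all}=\kappa$ and $\kappa_{\rm push}=\frac89\ln N$, and let $\bullet$ stand for either class.

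\begin{corollary}\label{cor}
Fix $\rho$ and consider $\rho$-regular systems. Let $\sim$ mean that the ratio tends to one when first $\epsilon\to0$ and then $N\to\infty$, with either the upper or the lower limit taken in $\epsilon$.
\begin{enumerate}[(a)]
\item If $g>0$ is fixed and $d=o(\epsilon^{-2})$, then
\[
r_\bullet(g/\theta)\sim\kb K\Big(\frac{2\epsilon}{\zeta}\Big)^2\int_0^\infty\frac{e^{-u}}{(g+u)^2}\,du .
\]
This is the cost of a mean delay that is asymptotically $1+g$ times the pooled delay.
\item If $G/\sqrt d\to\infty$ and $\epsilon G\to0$, then $G\,r_\bullet(G)\sim2\kb K\epsilon/\zeta$.
\item In both cases, $r_{\rm push}/r_{\rm all}\sim\frac{8}{9\kappa}\ln N$, and $1\le\frac8{9\kappa}\le2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), enlarge $\rho$ so that $\rho\ge g$ and change variables in $\psi$. For (b), note that $G\psi(G)/\theta\to1$ as $\theta G\to0$. Part (c) follows from Proposition~\ref{prop:kappa}.
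\end{proof}

\textbf{High-level proof idea.} To keep server $n$ busy with a mean queue of $x_n$, a dispatcher needs a lower estimate of $\xi_n$ with mean error $x_n$. This costs $\kappa\nu_n^2/x_n^2$ messages per slot. When $N$ is large, the total backlog $W$ changes slowly compared with a single queue. Minimizing the cost subject to $\sum_nx_n=W$ gives $x_n\propto\nu_n^{2/3}$ and a total of $\kappa K/W^2$. The best use of an excess $G$ is to shift the pooled backlog up by $G$, which gives $\psi(G)$.

A push protocol gets no warning that a server is about to idle. It can afford this event with probability about $1/N$ per poll, so it needs a margin of $\nu_n\sqrt{2t\ln N}$ at time $t$ after a poll. Over a polling period $P$ this margin averages to $\nu_n(\frac89P\ln N)^{1/2}$.

\subsection{The protocol}\label{sec:protocol}
Fix a small $\delta>0$ and put
\[
p_n=\frac{\mu_n}{\mu_\Sigma},\qquad w_n=\frac{\nu_n^{2/3}}{K^{1/3}},\qquad \ell=2d,\qquad \eta=\frac{\min_np_n}{N\sqrt\ell},\qquad\Lambda=\frac N{\delta K}.
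\]
Multiples of $\ell$ are called \emph{frame times}. A report at time $u$ is sent at the end of slot $u-1$. For each frame time $u$, dispatcher 1 obtains estimates $e_n(u)$ of $\xi_n(u)$ by time $u+\ell$. We set $e_n(0)=0$. The errors are $\Theta_n=\xi_n-e_n$.

\textbf{Dispatching strategy.} In each slot a dispatcher splits its batch size into nonnegative real \emph{shares}, one per server, and adds them to running credits. It sends the whole batch to a server of largest credit and subtracts the batch size from that credit. The credits then sum to zero and are at least $-b$. Hence cumulative jobs and cumulative shares differ by at most $Nb$.

A dispatcher $m\ge2$ uses the shares $p_nA^m(t)$. Dispatcher 1 uses the shares $p_nA^1(t)+\bar Y_n(t+1)-\bar Y_n(t)$. The vector $\bar Y$ starts at $0$ and in slot $t$ moves towards the target $Y(u_t)$, where
\[
Y_n(u)=p_ne_\Sigma(u)-e_n(u),\qquad u_t=\ell(\lfloor t/\ell\rfloor-1)^+ .
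\]
Each coordinate below its target is raised by the smaller of its shortfall and $\eta A^1(t)$. The same total is removed from coordinates above their targets, without taking any of them below its target. This is possible because $Y$ and $\bar Y$ both sum to zero. The shares are nonnegative because $N\eta\le p_n$.

\textbf{Update strategy.} Time is divided into epochs that start at frame times $0=s_0<s_1<\cdots$. At time $s_i$ every server reports $\xi_n(s_i)$ to dispatcher 1. Server 1 includes the number of jobs it has received from the other dispatchers. Divided by $p_1$, this number estimates their total arrivals. So dispatcher 1 obtains $\hat X(s_i)$ with $|\hat X(s_i)-X(s_i)|\le C_0:=MNb/p_1$. It computes
\[
Z_i=G+\hat X(s_i)-\min_{j\le i}\hat X(s_j),\qquad z_i=\varphi(Z_i),\qquad T_i=\ell\lceil\Lambda z_i^2/\ell\rceil,
\]
where
\[
\varphi(u)=\min\big\{u,\ (G/\delta)^{1/3}u^{2/3},\ 1/(\delta\theta)\big\}.
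\]
It sends $z_i$ to all servers, and they receive it before the next frame time. The next epoch starts at $s_{i+1}=s_i+T_i$.

During the epoch, server $n$ runs a \emph{tracker} with error budget $x_n=(1-4\delta)w_nz_i$, which produces the estimates $e_n$. The pull tracker repeats a nearly optimal cycle of~\eqref{eq:kappa}. The push tracker reports periodically and subtracts a margin that grows like a square root. Both start in a random phase, so that the total error stays concentrated. They are defined in Appendix~\ref{app:track}.

\section{Discussion}
\textbf{Multiple dispatchers.} The proof of the converse counts only messages sent by servers. It remains valid if dispatchers share all their information for free and may split batches. The protocol uses neither freedom. Decentralization therefore costs nothing to leading order, although $M$ affects the threshold $C_*$.

\textbf{Accuracy should follow the backlog.} Tracking the service processes to a fixed accuracy of order $G$ takes order $G^{-2}$ messages per slot. In the regime of Corollary~\ref{cor}(b), the optimum has order $\epsilon/G$, which is much smaller. Accurate estimates matter only when the whole system is nearly empty.

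\textbf{Limitations.} We do not evaluate $\kappa$ in closed form. We do not quantify $C_*$, so the results do not cover regimes such as Halfin--Whitt, in which $G/N$ stays bounded. We also assume bounded supports and known service laws, which is more than~\cite{ZSW} needs for its sufficient conditions.

\section{Proofs}
We choose parameters in this order: $\delta$ small given $\rho$ and $\gamma$; then $N$ large given $\rho$ and $\delta$; then $C_*$ large given the system. All lemmas are understood with these choices and under~\eqref{eq:range}. In particular, $G/\sqrt\ell$ is as large, and $\epsilon\sqrt\ell$ as small, as we need.

Constants in $O(\delta)$ depend only on $\rho$. Constants $C,c>0$ depend only on $\rho$ and $\delta$. Constants $C_s,c_s>0$ may also depend on $N,M,b$ and the service laws. None depends on $\epsilon$, $d$ or $G$.

Regularity and H\"older's inequality give
\begin{equation}\label{eq:reg}
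\frac1{\rho N}\le p_n,w_n\le\frac\rho N,\qquad cN^2\le\frac K\zeta\le N^2,\qquad \nu_n^2=Kw_n^3 .
\end{equation}

\subsection{The total backlog}
The function $\psi$ is decreasing and convex, and $\psi(va)\ge v^{-2}\psi(a)$ for $v\ge1$. Restricting its integral to $u\le G$ gives the second of the bounds
\begin{equation}\label{eq:psi}
\psi(a)\le\min\{\theta/a,\ a^{-2}\},\qquad \psi(G)\ge\frac{\theta}{4(1+\rho)G}.
\end{equation}
Moreover $\psi'(a)=\theta(\psi(a)-a^{-2})$, so $|\psi'(a)|\le\theta a^{-2}$ and $0\le\psi''(a)\le2\theta a^{-3}$. Let $\Psi'=\psi$. We have $\E\chi=-\epsilon$, $\E\chi^2=\zeta+\epsilon^2$ and $-\epsilon\psi(u)+\frac\zeta2\psi'(u)=-\epsilon u^{-2}$. Taylor's formula therefore gives
\begin{equation}\label{eq:drift}
\big|\E\Psi(u+\chi)-\Psi(u)+\epsilon u^{-2}\big|\le\delta\epsilon u^{-2}\qquad(u\ge C_s).
\end{equation}

\begin{lemma}\label{lem:up}
Let $Z(0)$ be constant and $Z(t+1)\ge Z(t)+\chi(t)$. Suppose that $\chi(t)$ is independent of $Z(t)$ and that $\E Z(t)^+=o(t)$. Then for all $a\ge C_s$,
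\[
\av{Z^{-2}\one\{Z\ge a\}}\le(1+O(\delta))\psi(a).
\]
\end{lemma}
\begin{proof}
Put $a'=a-b$ and $\Phi(u)=\int_{a'}^{\max(u,a')}(\psi(a')-\psi(v))\,dv$. This function is convex and nondecreasing, with slope at most $\psi(a')$. Using~\eqref{eq:drift} for $u\ge a$ and Jensen's inequality for $u<a$, we get
\[
\E\Phi(u+\chi)-\Phi(u)\ge(1-\delta)\epsilon u^{-2}\one\{u\ge a\}-\epsilon\psi(a').
\]
Set $u=Z(t)$ and average over $t$. Since $\E\Phi(Z(t))=o(t)$ and $\psi(a')\le(1+\delta)\psi(a)$, the claim follows.
\end{proof}

Taking $Z=y+W^*$ and $a=y$ gives
\begin{equation}\label{eq:small}
\PP(\overline W\le y)\le8\theta y\qquad(y\ge C_s).
\end{equation}

\begin{lemma}\label{lem:low}
For any protocol with excess at most $G$, we have $\av{U_\Sigma}=\epsilon$, and $Z=\delta G+W$ satisfies
\[
\av{Z^{-2}\one\{Z\le G/\delta\}}\ge(1-O(\delta))\psi(G).
\]
\end{lemma}
\begin{proof}
The increments of $W$ are bounded and $\av W<\infty$, so $\E W(t)=O(\sqrt t)$. This gives $\av{U_\Sigma}=\epsilon$.

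The time-averaged laws of $(W(t),\chi(t),U_\Sigma(t))$ are tight. Let $(W,\chi,U)$ have a subsequential limit law. Then $\chi$ is independent of $W$, the variable $W'=W+\chi+U$ has the law of $W$, and $\E W\le\E\overline W+G$. In particular $\E U=\epsilon$. The variable $W'^2-W^2$ is integrable, and truncating $W$ and $W'$ shows that its mean is zero. Expanding $(W'-U)^2=(W+\chi)^2$ gives
\[
2\E[W'U]=2\epsilon\E W-\E\chi^2+\E U^2 .
\]
For the pooled queue the left side vanishes, so $2\epsilon\E\overline W\le\E\chi^2$. Since $U\le b$, we conclude that $\E[W'U]\le\epsilon(G+b)$.

Next, $\E\Psi(\delta G+W')=\E\Psi(\delta G+W)$. By~\eqref{eq:drift} and the concavity of $\Psi$,
\[
(1+\delta)\epsilon\,\E(\delta G+W)^{-2}\ge\E[U\psi(\delta G+W')]\ge\epsilon\,\psi(\delta G+G+b).
\]
The last step is Jensen's inequality for the probability measure with density $U/\epsilon$. Hence $\av{Z^{-2}}\ge(1-O(\delta))\psi(G)$. By Lemma~\ref{lem:up} and~\eqref{eq:psi}, the event $Z>G/\delta$ contributes at most $2\delta\theta/G=O(\delta)\psi(G)$.
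\end{proof}

\subsection{Proof of the lower bounds}\label{sec:lower}
The next lemma concerns one server between two of its transmissions. Let $H=2\rho/\delta^5$.

\begin{lemma}\label{lem:silent}
Give server $n$ any deterministic initial queue and any deterministic input sequence. Let $x\ge C_s$, and let $J\le Hx^2/\nu_n^2$ be a random integer such that $\{J\le j\}$ is determined by $S_n(0),\dots,S_n(j-1)$. In the push case, assume that $J$ is deterministic. Then
\[
1+O(\delta)+\E\sum_{t<J}\Big[\frac{2\kb\nu_n^2}{x^3}Q_n(t)+\frac{N^{1-\delta}}xU_n(t)\Big]\ge\frac{3\kb\nu_n^2}{x^2}\,\E J .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:silent}.\end{proof}

Take a protocol of class $\bullet$ with excess at most $G$ and message rate $r$. Put $T=\lceil NG^2/(\delta^3K)\rceil$. Fix $t$, and let $\E_t$ denote expectation given the seed and all arrivals and services before slot $t$. Suppose that $z=\delta G+W(t)\le G/\delta$, and put $x_n=w_nz$. By~\eqref{eq:reg},
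\[
\frac{\nu_n^2}{x_n^3}=\frac K{z^3},\qquad\frac{\nu_n^2}{x_n^2}=\frac{Kw_n}{z^2},\qquad\frac{\nu_n^2T}{x_n^2}\le H,\qquad \frac N\delta\le\frac{KT}{z^2}\le CN .
\]
Let $\mathcal R_n$ and $\mathcal U_n$ be the number of messages sent by server $n$, and its unused service, in the window $[t,t+T)$.

Fix $n$, and condition also on all arrivals and on all services of the other servers. Cut the window after each slot in which server $n$ transmits. This gives at most $1+\mathcal R_n$ pieces. Now condition on the services of server $n$ before the start of a piece. Server $n$ affects the other nodes only through its messages. So, until it next transmits, the jobs and messages it receives follow a fixed sequence. The length of the piece is a stopping time of its subsequent services, and it is deterministic for a push protocol.

Thus Lemma~\ref{lem:silent} applies to each piece with $x=x_n$. Summing over the pieces, removing the extra conditioning and summing over $n$, we obtain
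\[
(1+O(\delta))(N+\E_t\mathcal R_\Sigma)+\frac{2\kb K}{z^3}\sum_{u=t}^{t+T-1}\E_tW(u)+\frac{\rho N^{2-\delta}}z\E_t\mathcal U_\Sigma\ge\frac{3\kb KT}{z^2}.
\]
Since $\E\chi<0$, we have $\E_tW(u)\le z+\E_t\mathcal U_\Sigma$ throughout the window. Using $N\le\delta KT/z^2$, $z\ge\delta G$ and $4/9\le\kb\le N^{1-\delta}$, we get
\[
\E_t\mathcal R_\Sigma+\frac{CN^{2-\delta}}G\,\E_t\mathcal U_\Sigma\ge(1-O(\delta))\,\frac{\kb KT}{z^2}\,\one\{z\le G/\delta\}.
\]
This also holds trivially when $z>G/\delta$. Take expectations, average over $t$ and apply Lemma~\ref{lem:low}:
\[
r+CN^{2-\delta}\epsilon/G\ge(1-O(\delta))\,\kb K\psi(G).
\]
By~\eqref{eq:reg} and~\eqref{eq:psi}, $K\psi(G)\ge cN^2\epsilon/G$. So the second term on the left is at most $\delta K\psi(G)$ for large $N$. This proves both lower bounds.\qed

\subsection{Proof of the upper bounds}\label{sec:upper}
We analyze the protocol of Section~\ref{sec:protocol}. Maxima of errors are always taken over frame times.

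\begin{lemma}\label{lem:track}
Let $x\ge C_s\sqrt\ell$, and consider an epoch of length $T\le(4\rho/\delta)x^2/\nu_n^2$. Server $n$ has a tracker of class $\bullet$ for which $e_n(u)$ can be computed from the seed and the reports made up to time $u$. Its error $\Theta_n$ depends only on this server's services in the epoch and on fresh independent randomness, and:
\begin{enumerate}[(i)]
\item the expected number of reports is at most $(1+O(\delta))\kb\nu_n^2T/x^2$;
\item $\E\max\Theta_n\le x$ over any fixed interval of length at most $x^2/(N\nu_n^2)$;
\item over the whole epoch, $\E\exp(\max|\Theta_n|/x)\le C$ and
\[
\PP(\max\Theta_n^->yx)\le N^{-1-\delta/2}e^{-y}\qquad(y\ge0).
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:track}.\end{proof}

By construction,
\begin{equation}\label{eq:Z}
G\le z_i\le Z_i\le G+2C_0+W^*(s_i),\qquad\Lambda z_i^2\le T_i\le(1+\delta)\Lambda z_i^2 .
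\end{equation}
Together with~\eqref{eq:reg}, this shows that Lemma~\ref{lem:track} applies with $x=x_n$. From~\eqref{eq:reg} and $z_i\le1/(\delta\theta)$ we also have
\begin{equation}\label{eq:short}
1/N\le\zeta\Lambda\le C/N,\qquad\epsilon T_i\le Cz_i/N .
\end{equation}

\medskip\noindent\textbf{Step 1: one epoch.}
Write $\PP_i$ and $\E_i$ for conditioning on the history up to $s_i$. Let $X_i^*=\max_{s_i\le t\le s_{i+1}}|X(t)-X(s_i)|$. With maxima over $[s_i,s_{i+1})$, define the shortfall
\[
V_{n,i}=\Big[\max\Theta_n^-/p_n+\max\Theta_\Sigma^++X_i^*-(1-\delta)Z_i\Big]^+ .
\]
We drop the index $i$ from $z,Z,X^*$ and $V_n$ in this step. Apply Doob's inequality to the exponential of the centered walk, with parameters $\pm\sqrt N/z$. By~\eqref{eq:short},
\begin{equation}\label{eq:X}
\PP_i(X^*>y)\le Ce^{-\sqrt Ny/z}.
\end{equation}

Divide the epoch into at most $CN$ intervals, each short enough for (ii) to hold for all servers. On one interval, the variables $F_n=\max\Theta_n/x_n$ are independent, with $\E_iF_n\le1$ and $\E_ie^{|F_n|}\le C$. Hence $\E_ie^{v(F_n-1)}\le e^{Cv^2}$ for $0\le v\le1/2$. Take $v=\sqrt Nx_n/z\le\rho/\sqrt N$, multiply over $n$, and use a union bound over the intervals. This gives
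\begin{equation}\label{eq:sum}
\PP_i\big(\max\Theta_\Sigma>(1-4\delta)z+y\big)\le CNe^{-\sqrt Ny/z}.
\end{equation}

If $V_n>y\ge0$, then one of the three quantities $\max\Theta_n^-/p_n$, $\max\Theta_\Sigma-(1-4\delta)z$ and $X^*$ exceeds $\delta Z+y/3$. By (iii), \eqref{eq:X}, \eqref{eq:sum} and $Z\ge z$,
\[
\PP_i(V_n>y)\le CN^{-1-\delta/2}e^{-c(Z+y)/z}.
\]
The definition of $\varphi$ gives $Z/z\ge(\delta Z/G)^{1/3}$. Integrating the tail bound, we find
\begin{equation}\label{eq:V}
\E_i[V_n(Z+V_n)]\le CN^{-1-\delta/2}Z^2e^{-cZ/z}\le CN^{-1-\delta/2}G^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: the message rate.}
Let $\omega=\av{\one\{t\text{ starts an epoch}\}}$. Define
\[
\tilde Z(t)=G+X(t)-\min_{j:\,s_j\le t}\hat X(s_j),\qquad h(u)=\varphi(u)^{-2}\one\{u\ge(1-\delta)G\}.
\]
Lemma~\ref{lem:up} applies to $\tilde Z$, since $\tilde Z\le G+C_0+W^*$. We have
\[
h(u)\le\frac{\one\{u\ge(1-\delta)G\}}{u^2}+\delta^2\theta^2+\sum_{j\ge0}2^{2(j+1)/3}\,\frac{\one\{u\ge2^jG/\delta\}}{u^2},
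\]
and the series converges uniformly. Lemma~\ref{lem:up}, \eqref{eq:psi} and $\theta\le\rho/G$ give
\[
\av{h(\tilde Z)}\le(1+O(\delta))\psi(G)+O(\delta)\,\theta/G=(1+O(\delta))\psi(G).
\]

By~\eqref{eq:X}, with conditional probability at least $1-\delta$ we have $|\tilde Z-Z_i|\le\delta Z_i$ throughout epoch $i$. On this event $\varphi(\tilde Z)\le(1+\delta)z_i$, so the sum of $h(\tilde Z)$ over the epoch is at least $(1+\delta)^{-2}\Lambda$. Epoch lengths are bounded, and therefore
\begin{equation}\label{eq:omega}
\omega\le(1+O(\delta))\psi(G)/\Lambda\le CN\epsilon/G .
\end{equation}
By (i), the conditional expected number of messages in an epoch is at most
\[
2N+(1+O(\delta))\kb T_i\sum_n\nu_n^2/x_n^2\le(1+O(\delta))\kb K\Lambda .
\]
So the message rate is at most $(1+O(\delta))\kb K\psi(G)$. With push trackers every report is scheduled in advance, so the protocol is a push protocol.

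\medskip\noindent\textbf{Step 3: a pathwise bound on the backlog.}
The dispatching rule ensures that
\[
\bar Y_n(t+1)\ge\min\{Y_n(u_t),\ \bar Y_n(t)+\eta A^1(t)\}.
\]
We have $Y(0)=0$ and $t+1\le u_t+2\ell$. By induction, for every $t'$ there is a frame time $u\le t'$ with
\[
\bar Y_n(t')\ge Y_n(u)+\eta\sum_{u\le j<t'}A^1(j)-2\ell\eta b .
\]
Let $X_n(t)=\sum_{j<t}(A_n(j)-S_n(j))$, and put
\[
\Xi_n(u)=-\inf_{k\ge0}\ \sum_{u\le j<u+k}\big(p_nA_\Sigma(j)-S_n(j)+\eta A^1(j)\big).
\]
At frame times, $p_n\xi_0+\xi_n+Y_n=\Theta_n+p_n(X-\Theta_\Sigma)$. Since jobs follow shares up to a bounded error,
\begin{equation}\label{eq:net}
X_n(t')\ge\Theta_n(u)+p_n\big(X(u)-\Theta_\Sigma(u)\big)-\Xi_n(u)-C_s\sqrt\ell .
\end{equation}

Fix a time $t$. Let $m_t=\min_{u\le t}X(u)$ and $D_t(u)=X(u)-m_t$, so that $D_t(u)\ge W^*(u)$ for $u\le t$. Lindley's formula $Q_n(t)=X_n(t)-\min_{t'\le t}X_n(t')$ gives
\begin{equation}\label{eq:lindley}
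W(t)-W^*(t)=\sum_n\max_{t'\le t}\big(p_nm_t-X_n(t')\big).
\end{equation}
If the frame time $u\le t$ lies in epoch $i$, then $D_t(u)\ge D_t(s_i)-X_i^*$. Hence
\begin{align*}
-\frac{\Theta_n(u)}{p_n}+\Theta_\Sigma(u)-(1-\delta)D_t(u)
&\le V_{n,i}+(1-\delta)\big(Z_i-D_t(s_i)\big)\\
&\le G+2C_0+V_{n,i}\one\{D_t(s_i)\le Z_i+2V_{n,i}\}.
\end{align*}
For the second inequality, use~\eqref{eq:Z} when the indicator is one. When it is zero, the preceding expression is negative. Substituting into~\eqref{eq:net} and~\eqref{eq:lindley} yields
\begin{equation}\label{eq:path}
W(t)-W^*(t)\le G+C_s\sqrt\ell+\mathcal T_1(t)+\mathcal T_2(t),
\end{equation}
where
\begin{align*}
\mathcal T_1(t)&=\sum_np_n\sum_{i:\,s_i\le t}V_{n,i}\one\{D_t(s_i)\le Z_i+2V_{n,i}\},\\
\mathcal T_2(t)&=\sum_n\ \sum_{\text{frame times }u\le t}\big[\Xi_n(u)-\delta p_nD_t(u)\big]^+ .
\end{align*}
The first term accounts for estimation failures. The second accounts for the time needed to carry out corrections.

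\medskip\noindent\textbf{Step 4: bounding the two terms.}
For $y\ge0$ let $\mathcal H_u(y)=\min\{k:X(u+k)<X(u)-y\}$. If $D_t(u)\le y$, then $W^*(u)\le y$ and $t-u<\mathcal H_u(y)$. If $y$ is known at time $u+k$, Wald's identity gives
\begin{equation}\label{eq:wald}
\E[\mathcal H_u(y)\mid\text{history up to }u+k]\le k+\frac{y+b+(X(u+k)-X(u))^+}\epsilon .
\end{equation}

Summed over $t$, the $(n,i)$ term of $\mathcal T_1$ is at most $p_nV_{n,i}\mathcal H_{s_i}(Z_i+2V_{n,i})$. Apply~\eqref{eq:wald} with $k=T_i$, using $\epsilon T_i\le Z_i$, $b\le Z_i$ and $X_i^*\le Z_i+V_{n,i}$. The conditional mean is at most $4p_n\E_i[V_{n,i}(Z_i+V_{n,i})]/\epsilon$. By~\eqref{eq:V} and~\eqref{eq:omega},
\[
\av{\mathcal T_1}\le\omega\cdot CN^{-1-\delta/2}G^2/\epsilon\le CN^{-\delta/2}G .
\]

For $\mathcal T_2$, fix $n$ and $u$. The walk that defines $\Xi_n(u)$ has bounded steps, with mean at least $\eta\lambda_\Sigma/M-\epsilon\ge c_1/\sqrt\ell$ for a constant $c_1$ of type $c_s$. Let $\Gamma$ be its centered version. For $j\ge0$ define
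\[
\mathcal B_j=\Big\{\max_{k\le(j+1)\ell}|\Gamma(k)|\ge c_1j\sqrt\ell\Big\}.
\]
The event $\mathcal B_0$ always occurs, and Hoeffding's maximal inequality gives $\PP(\mathcal B_j)\le2e^{-c_sj}$. If $j$ is the largest index for which $\mathcal B_j$ occurs, then the walk is nonnegative after time $(j+1)\ell$, and $\Xi_n(u)\le c_1(j+1)\sqrt\ell$. So, with $y_j=C_s(j+1)\sqrt\ell$ for a large enough $C_s$,
\[
\sum_{t\ge u}\big[\Xi_n(u)-\delta p_nD_t(u)\big]^+\le\sum_{j\ge0}y_j\,\one\{W^*(u)\le y_j\}\,\one_{\mathcal B_j}\mathcal H_u(y_j).
\]
By~\eqref{eq:wald} with $k=(j+1)\ell$, the Cauchy--Schwarz inequality and $\epsilon\sqrt\ell\le1$,
\[
\E[\one_{\mathcal B_j}\mathcal H_u(y_j)]\le C_sy_je^{-c_sj}/\epsilon .
\]
The variable $W^*(u)$ is independent of the pair $(\mathcal B_j,\mathcal H_u(y_j))$, and it converges in law to $\overline W$. There is one frame time per $\ell$ slots. Dominated convergence and~\eqref{eq:small} give
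\[
\av{\mathcal T_2}\le\frac{C_s}\ell\sum_{j\ge0}y_j^3e^{-c_sj}\le C_s\sqrt\ell .
\]

By~\eqref{eq:path}, the excess is at most $G+CN^{-\delta/2}G+C_s\sqrt\ell\le(1+\delta)G$. Finally, run the protocol with $G/(1+\delta)$ in place of $G$. This changes $\psi$ by a factor $1+O(\delta)$ and proves both upper bounds.\qed

\section{Conclusion}
For large regular systems in the range~\eqref{eq:range}, the minimum message rate is asymptotically a product of three factors. The factor $K$ describes the servers, $\psi(G)$ describes the delay target, and $\kb$ describes who may start a transmission. It remains open to evaluate $\kappa$, and to find how slowly $G$ may grow with $N$ for the formulas to hold.

\section*{Appendix}
\appendix
We use the Skorokhod embedding~\cite[Section~37]{Bil} in the following form. A centered random walk whose steps have variance $\Delta$ and fourth moment at most $C_s\Delta^2$ has the law of $(B(\varsigma_j))_{j\ge0}$. Here the $\varsigma_j$ are stopping times of $B$ with i.i.d.\ increments of mean $\Delta$ and second moment at most $C_s\Delta^2$. By Kolmogorov's inequality, for each fixed $a$,
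\begin{equation}\label{eq:embed}
\max_{j\Delta\le a}|\varsigma_j-j\Delta|\to0\quad\text{in probability as }\Delta\to0,
\end{equation}
uniformly over such walks.

\section{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}
For the upper bound, take $f\equiv1$ and let $\tau$ be the exit time of $1+B$ from $(0,3)$. Then $\E\tau=2$, and It\^o's formula gives $I=\frac13(\E(1+B(\tau))^3-1)=8/3$. Truncating $\tau$ at a large time shows that $\kappa\le8/9$.

For the lower bound, fix a cycle. Let $\pi_t$ be the density of $f(t)+B(t)$ on the event $\{\tau>t\}$, and let $\pi_t^*$ be its symmetric decreasing rearrangement. Put $\Pi=\int_0^\infty\pi_t^*\,dt$. This function is even and bounded, with total mass $\E\tau=:v^2$.

A subset of $[0,\infty)$ of measure $y$ has first moment at least $y^2/2$. This is twice the absolute moment of the centered interval of length $y$. Applying this to the level sets of $\pi_t$ gives $I\ge2\int|x|\Pi(x)\,dx$.

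Let $\phi_h$ be the centered normal density of variance $h$. Then $\pi_{t+h}$ is at most a translate of $\pi_t*\phi_h$. Riesz's inequality~\cite[Chapter~3]{LL} states that $\int g_1(g_2*g_3)\le\int g_1^*(g_2^**g_3^*)$ for nonnegative functions. With $g_1$ the indicator of a set of measure $2a$, it gives
\[
\int_{-a}^a\pi_{t+h}^*\le\int_{-a}^a\pi_t^**\phi_h\qquad(a>0).
\]
Integrate over $t$, and let $F(a)=2\int_0^a\Pi$ for real $a$. We obtain $F(a)-h\le(F*\phi_h)(a)$ for $a>0$. Letting $h\to0$ shows that $\Pi'=F''/2\ge-1$ on $(0,\infty)$ in the sense of distributions.

Consequently $\Pi(x)-(v-x)^+$ is nondecreasing on $(0,v)$ and nonnegative beyond $v$. Its integral over $(0,\infty)$ is zero, so its first moment is nonnegative. Thus $I\ge4\int_0^vx(v-x)\,dx=\frac23v^3$, and $\kappa\ge4/9$.\qed

\section{Proof of Lemma~\ref{lem:silent}}\label{app:silent}
Measure space in units of $x$, and give each slot the length $\Delta=\nu_n^2/x^2$. As a step function of rescaled time, the queue is $q=g+\beta+u\ge0$. Here $g$ is deterministic, $\beta$ is the rescaled walk $\xi_n$, and $u$ is the rescaled cumulative unused service. With $\tau=J\Delta\le H$, we must show that
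\begin{equation}\label{eq:goal}
1+O(\delta)+2\kb\,\E\int_0^\tau q+N^{1-\delta}\,\E u(\tau)\ge3\kb\,\E\tau .
\end{equation}

\textbf{Push.} Here $\tau$ is deterministic. Put $t_0=\delta/\ln N$. Suppose first that $g(t)<(1-\delta)\sqrt{2t\ln N}$ for some $t\in[t_0,\tau]$. We have $u(\tau)\ge(-\beta(t)-g(t))^+$. The central limit theorem and uniform integrability give, for $x\ge C_s$ and uniformly in $t\in[t_0,H]$,
\[
\E u(\tau)\ge\tfrac12\sqrt{t_0}\;\E\big(B(1)-(1-\delta)\sqrt{2\ln N}\big)^+=N^{-(1-\delta)^2-o(1)},
\]
where $o(1)$ refers to $N\to\infty$. Then $N^{1-\delta}\E u(\tau)\ge3\kb H$ for large $N$, and~\eqref{eq:goal} holds.

Otherwise, since $\E q(t)\ge g(t)$ and $q\ge0$,
\[
\E\int_0^\tau q\ge(1-\delta)\sqrt{\kb}\,\big(\tau^{3/2}-t_0^{3/2}\big).
\]
With $y=\kb\tau$, this gives $2\kb\E\int_0^\tau q\ge2(1-\delta)y^{3/2}-2\delta$. The arithmetic--geometric mean inequality gives $(1-\delta)^{-2}+2(1-\delta)y^{3/2}\ge3y$, and~\eqref{eq:goal} follows.

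\textbf{All protocols.} By~\eqref{eq:kappa} and the same mean inequality, every cycle $(f,\tau')$ satisfies
\begin{equation}\label{eq:amgm}
1+2\kappa I(f,\tau')\ge3\kappa\,\E\tau' .
\end{equation}
We build a cycle that approximates $(g,\tau)$. We may assume that $\E u(\tau)\le3HN^{\delta-1}$, since otherwise~\eqref{eq:goal} is immediate.

Embed $\beta$ in $B$. Put $\alpha=\delta/H$ and $B^*=\sup_{[0,H]}|B|$. Choose $L\ge2$ so that
\[
\E[(L+1+B^*)\one\{B^*>L-1\}]\le\alpha .
\]
Let $\tilde g$ be $g$ clipped to $[-L,L]$, and extend all step functions to negative times by their values at $0$. For $0<h\le\delta/L$ define
\[
f(t)=2\alpha+\frac1h\int_{t-h}^t\tilde g,\qquad
\tau'=\min\big\{\varsigma_J,\ H,\ \inf\{t:f(t)+B(t)\le0\}\big\}.
\]
The function $f$ is deterministic and Lipschitz, with $f(0)>0$. So $(f,\tau')$ is a cycle.

Let $\Omega_0$ be the event that $B^*\le L-1$, $u(\tau)\le\alpha$, $|\varsigma_J-\tau|\le h$, and
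\[
|B(t)-\beta(t')|<\alpha\quad\text{whenever }0\le t\le H\text{ and }t-h\le t'\le t .
\]
Choose $h$ small, then $N$ large, and then $x$ large. By the continuity of $B$, Markov's inequality and~\eqref{eq:embed}, we can ensure that $\E[(L+1+B^*)\one_{\Omega_0^c}]\le2\alpha$.

On $\Omega_0$ we have $g\ge-L$ up to time $\tau$, and hence $-\alpha\le\tilde g+\beta\le\min(q,2L)$ up to time $\tau$. Therefore
\[
0<f(t)+B(t)\le3\alpha+\frac1h\int_{t-h}^t\min(q,2L)\qquad(0\le t\le\tau).
\]
It follows that on $\Omega_0$,
\[
|\tau'-\tau|\le h,\qquad\int_0^{\tau'}(f+B)\le\int_0^\tau q+3\alpha H+4Lh .
\]
Off $\Omega_0$, both $\tau$ and $\int_0^{\tau'}(f+B)$ are at most $H(L+1+B^*)$. Thus $\E\tau'\ge\E\tau-3\delta$ and $I(f,\tau')\le\E\int_0^\tau q+9\delta$. Now~\eqref{eq:amgm} gives~\eqref{eq:goal}.\qed

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
We drop the index $n$. The epoch starts at time $s$, when $\xi(s)$ is reported.

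\textbf{Pull tracker.} Take a cycle whose ratio in~\eqref{eq:kappa} is less than $\kappa+\delta$. Stop it when $f+B$ reaches a high level, add a small constant to $f$, and apply Brownian scaling. This gives a cycle and constants $L,c>0$, all depending only on $\delta$, such that
\[
c\le f+B\le L-1\ \text{ on }[0,\tau],\qquad I/\E\tau<1,\qquad1/\E\tau<\kappa+\delta .
\]

Let $\Delta=\ell\nu^2/x^2$. For a round that begins at a frame time $t_0$, put $\beta_j=(\xi(t_0+j\ell)-\xi(t_0))/x$. The steps of this walk have variance $\Delta$ and fourth moment at most $C_s\Delta^2$. After each step, the server samples the corresponding Brownian piece of the embedding from its conditional law given that step. In this way it builds, causally, a Brownian motion $B$ with $B(\varsigma_j)=\beta_j$.

The round ends at the first $j\ge1$, denoted $J$, for which
\[
\varsigma_j\ge\tau,\qquad\text{or}\qquad j\Delta\ge\|\tau\|_\infty+1,\qquad\text{or}\qquad f(j\Delta)+\beta_j\notin[0,L].
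\]
The server then reports $\xi$ and starts a new round. For $j<J$ the estimate is $e=\xi(t_0)-xf(j\Delta)$, so $\Theta=x(f(j\Delta)+\beta_j)\in[0,Lx]$. This proves (iii).

Let $\Delta\to0$. By~\eqref{eq:embed} and the Lipschitz property of $f$, the first condition ends the round with probability tending to one. Hence $J\Delta\to\tau$ and $\Delta\sum_{j<J}(f(j\Delta)+\beta_j)\to\int_0^\tau(f+B)$ in probability. Both quantities are bounded, so their means converge too.

The rounds are i.i.d.\ and have bounded length. We start this regenerative process in its stationary law, by drawing a fictitious partial round from the seed. If that round is at step $j_0$ at time $s$, then $\xi(t_0)$ is read as $\xi(s)-x\beta_{j_0}$, which dispatcher 1 knows. By the renewal--reward formula, for $x\ge C_s\sqrt\ell$ the report rate per slot is
\[
\frac{1}{\ell\,\E J}=\frac{\nu^2}{x^2\,\E[J\Delta]}\le(\kappa+\delta)\frac{\nu^2}{x^2},
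\]
and $\E\Theta\le(1-c)x$ at every frame time. The first bound is (i).

An interval as in (ii) contains a renewal with probability at most $C/N$. Without a renewal, $\Theta/x$ rises by at most $C/N$ plus the largest displacement of the rescaled walk. By Doob's inequality, that displacement has mean at most $2/\sqrt N$. Thus $\E\max\Theta\le(1-c+C/\sqrt N)x\le x$, which is (ii).

\textbf{Push tracker.} Put
\[
P=\ell\Big\lfloor\frac{x^2}{(1+\delta)^7\kappa_{\rm push}\,\nu^2\ell}\Big\rfloor,\qquad
m(a)=(1+\delta)\,\nu\sqrt{2(a+\delta P)\ln N}.
\]
The server reports $\xi$ every $P$ slots, with a phase drawn from the seed uniformly on $\{0,\ell,\dots,P-\ell\}$. The estimate is the last reported value minus $m(a)$, where $a$ is the current age within the period. Before the first periodic report, the last reported value is $\xi(s)$, whose true age is at most $a$. The expected number of reports is at most $T/P$, which gives (i).

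The error $\Theta$ is $m(a)$ plus the increment of $\xi$ since the last report. We have $m(a)\le2x$, and at every frame time
\[
\E m(a)\le\frac1P\int_0^Pm\le(1+\delta)^{5/2}\nu\sqrt{\kappa_{\rm push}P}\le\frac x{1+\delta}.
\]
Over an interval as in (ii), the margin rises by at most $Cx\sqrt{(\ln N)/N}$. The interval meets at most two periods. So, by Doob's inequality, the increment of $\xi$ contributes at most $4\nu\sqrt P\le Cx/\sqrt{\ln N}$ to the expected maximum. This proves (ii) for large $N$.

Over the epoch, $|\Theta|\le2x+2\max_t|\xi(t)-\xi(s)|$ and $\nu^2T\le Cx^2$. Doob's inequality then gives the exponential moment in (iii).

For the tail bound, let $1\le j\le\lceil1/\delta\rceil$. When the true age of the last report lies in $[(j-1)\delta P,j\delta P]$, the margin is at least $m_j=(1+\delta)\nu\sqrt{2j\delta P\ln N}$. Put $v=\sqrt{2\ln N}/(\nu\sqrt{j\delta P})$. Then $vx\ge1$. For $x\ge C_s\sqrt\ell$, the number $v$ is small enough that $\E e^{v(S-\mu)}\le e^{(1+\delta)v^2\nu^2/2}$. Doob's inequality gives
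\[
\PP\Big(\min_{k\le j\delta P}\xi(k)<-m_j-yx\Big)\le e^{(1+\delta)\ln N-2(1+\delta)\ln N-vxy}\le N^{-1-\delta}e^{-y}.
\]
An epoch contains at most $C\ln N\le N^{\delta/2}$ pairs consisting of a report and an index $j$. A union bound completes the proof of (iii).\qed

\end{document}
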